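# EXACT EFFICIENCY BOUNDS FOR LOCATING A MAXIMUM OF A FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f$ on $[-1,1]^d$, $d$ fixed, has a well separated interior maximum and is observed at $n$ sequentially chosen points, with additive errors of known smooth density. The maximum point, or one linear combination of its coordinates, is to be estimated. We find the exact asymptotic minimax half-length of an equal-tailed confidence interval, over all sequential designs. The result holds for every convex smoothness class that is closed under addition of quadratics, has uniformly Hölder second derivatives and, if $d>1$, is comparably smooth in all directions. For a bounded $p$th derivative, $p\ge3$, the half-length is given by the sharp constant in Kolmogorov's inequality, and no design chosen without reference to $n$ attains it. For such designs and this class, the best almost sure rate for a fixed $f$ is $(n^{-1}\log\log n)^{(p-1)/(2p)}$, and the optimal constant is the value of a second extremal problem.

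## 1. Introduction

Kiefer (1953) found the minimax search for a maximum when function values are exact, and remarked that no optimum results were known when they contain errors. That problem had been taken up by Box and Wilson (1951) and by Kiefer and Wolfowitz (1952). For functions with bounded $p$th derivatives, Fabian (1967) obtained the rate $n^{-(p-1)/(2p)}$, and Chen (1988) and Polyak and Tsybakov (1990) showed that no sequential design has a better minimax rate. Later work gave multistage procedures [Belitser, Ghosal and van Zanten (2012)] and the dependence of the rate on the dimension [Akhavan, Chzhen, Pontil and Tsybakov (2024), Zhang et al. (2026)].

These results concern orders of magnitude. They do not say how many observations a given precision requires, or where to take them. Designs have been optimized in parametric models [Ford and Silvey (1980)] and within families of algorithms [Fabian (1968)]. To our knowledge, no procedure has been proved efficient among all sequential procedures for a nonparametric family. Moreover, the hard functions in the known lower bounds change with $n$, whereas stochastic approximation concerns one function and one infinite run. Laws of the iterated logarithm are known for particular algorithms [Ruppert (1982)], but not the best that an arbitrary algorithm can do.

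We give exact answers to both questions. Let $d=1$ and let $I$ be the Fisher information of an error. For a symmetric convex class satisfying Condition 2.1, let $\Omega(t)$ be the largest slope, at the maximum point $\chi$, of a member of the class that is bounded by $t$. Then the minimax half-length of an interval with both tail probabilities $\Phi(-z)$ is asymptotically
$$\Omega\big(z/\sqrt{nI}\big)\big/|f''(\chi)|.$$
This one formula covers quadratic response surfaces, finite smoothness and analytic functions.

Section 2 states the assumptions and Section 3 contains four lemmas. Theorem 4.1 is the efficiency bound. For a bounded $p$th derivative, Theorem 4.4 shows that an efficient design must sample a quadratic $f$ on a lattice whose spacing depends on $n$. Hence no procedure that runs without a horizon is efficient. Theorem 4.5 gives the optimal law of the iterated logarithm for such procedures.

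Theorem 4.1 is closest to the modulus of continuity theory of Donoho and Liu (1991), Donoho (1994) and Armstrong and Kolesár (2018), which treats linear functionals under a given design. Its criterion is that of Huber (1968), and the use of the supremum norm against sequential designs is Chen's. The passage from a difference formula to a design goes back to Elfving (1952); see also Sacks and Ylvisaker (1984) and, for best difference formulas, Stechkin (1967). The proof of Theorem 4.5 borrows the link between exact constants and optimal recovery from Korostelev (1993), and random perturbations at infinitely many scales from work on individual lower rates [Antos, Györfi and Kohler (2000)].

## 2. Assumptions

Vectors carry the Euclidean norm and derivatives the operator norm. Put $Q=[-1,1]^d$ and $Q_0=[-\frac12,\frac12]^d$, and fix a unit vector $a$.

**Condition 2.1.** $S$ is a nonempty convex subset of $C^2(Q)$, closed under addition of polynomials of degree at most 2. For some $L>0$ and $\alpha\in(0,1]$, all $f\in S$ satisfy $\|D^2f(x)-D^2f(y)\|\le L|x-y|^\alpha$. The family $F$ consists of the $f\in S$ for which there is a point $\chi=\chi(f)\in Q_0$ with
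$$f(x)\le f(\chi)-b|x-\chi|^2\quad(x\in Q),\qquad \|D^2f(\chi)\|\le B .$$
Here $b>0$ and $B>b_0$, where $b_0=2b$ if $S=-S$ and $b_0=2b+L(2\sqrt d)^\alpha$ otherwise.

The functions in $F$ need not be concave. We call $(x_0,H_0)$ *admissible* if $x_0$ is interior to $Q_0$ and $H_0$ is a symmetric matrix with eigenvalues in $(b_0,B)$.

**Notation 2.2.** The quantity to be estimated is $\theta(f)=\langle a,\chi(f)\rangle$. Put $H(f)=-D^2f(\chi)$ and $v(f)=H(f)^{-1}a$. With $S_0=(S-S)/2$, define
$$\Omega(x,v,t)=\sup\{\partial_vg(x):\ g\in S_0,\ \|g\|_\infty\le t\}.$$

**Remark 2.3.** $\Omega$ is a seminorm in $v$, and is nondecreasing and concave in $t$. Let $g\in S_0$ and $\|g\|_\infty\le t\le1$. On a cube of side $t^{1/(2+\alpha)}$, $g$ is within $O(t)$ of its quadratic Taylor polynomial. Equivalence of norms on polynomials then gives
$$|\nabla g|=O(t^{1/2}),\qquad \|D^2g\|=O(t^{\alpha/3}).\tag{2.1}$$
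Since $S_0$ contains the linear functions, it follows that
$$C^{-1}|v|t\le\Omega(x,v,t)\le C|v|t^{1/2},\qquad |\Omega(x,v,t)-\Omega(y,v,t)|\le C|v|t^{\alpha/3}|x-y|.\tag{2.2}$$

**Condition 2.4.** For some $C$, $\Omega(x,u,t)\le C\,\Omega(x,u',t)$ for all unit vectors $u,u'$, all $x\in Q_0$ and all small $t$. This is automatic if $d=1$.

**Example 2.5.** Let $p\ge3$ be an integer, $K>0$ and $r=(p-1)/(2p)$. Let $S_p$ consist of the $f\in C^{p-1}(Q)$ for which $D^{p-1}f$ is $K$-Lipschitz and $D^2f$ is $L$-Lipschitz, with $L=K$ if $p=3$.

Kolmogorov (1939) proved that bounded functions on the line satisfy
$$\|g'\|_\infty\le C_p\|g\|_\infty^{1-1/p}\|g^{(p)}\|_\infty^{1/p},\qquad C_p=\frac{J_{p-1}}{J_p^{1-1/p}},\quad J_m=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(m+1)}}{(2j+1)^{m+1}}.\tag{2.3}$$
For instance, $C_3=(9/8)^{1/3}$. Equality holds for the Euler spline
$$\mathcal E(x)=\frac4{\pi J_p}\sum_{j\ge0}\frac{(-1)^{jp}\sin\big((2j+1)J_p^{1/p}x\big)}{(2j+1)^{p+1}} .$$
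It has $|\mathcal E^{(p)}|=1$ a.e. and $\mathcal E'(0)=C_p$. Also $|\mathcal E|\le1$, with equality exactly at the odd multiples of $\pi/(2J_p^{1/p})$.

For $S=S_p$ we have, uniformly in $x\in Q_0$ and $v\neq0$,
$$\Omega(x,v,t)\sim C_p|v|K^{1/p}t^{1-1/p}\qquad(t\to0),\tag{2.4}$$
so that Condition 2.4 holds. For the lower bound, take $g(y)=Kh^p\mathcal E(\langle u,y-x\rangle/h)$ with $u=v/|v|$ and $Kh^p=t$. For the upper bound, consider $s\mapsto g(x+su)$ on $[-\frac12,\frac12]$. Its derivatives of order $j<p$ are $O(t^{1-j/p})$, by the argument for (2.1). After multiplication by a fixed cutoff its $p$th derivative is at most $K+o(1)$, and (2.3) applies.

We shall also use the fact that, for every absolutely continuous probability $\mu$ on the line,
$$\sup_x\int\mathcal E(xy)^2\,\mu(dy)<1.\tag{2.5}$$
Indeed, the integral is continuous in $x$ and less than 1. By the Riemann–Lebesgue lemma it tends to the mean of $\mathcal E^2$ as $|x|\to\infty$.

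**Condition 2.6.** The observations are $Y_i=f(X_i)+\xi_i$. The $\xi_i$ are independent with a known positive density $q$, and $\psi=-(\log q)'$ has bounded continuous first and second derivatives. We take the median of $q$ to be 0 and put $I=\mathbb E\psi(\xi)^2$.

The normal, logistic and Student densities qualify. Taylor's formula, inserted in $\mathbb E[q(\xi-\tau)/q(\xi)]=1$, gives
$$\mathbb Ee^{\tau\psi(\xi)}\le e^{\|\psi'\|_\infty\tau^2/2},\qquad \mathbb E\psi(\xi)=0,\qquad \mathbb E\psi'(\xi)=I\in(0,\infty).\tag{2.6}$$

**Definition 2.7.** A *design* chooses each $X_i\in Q$ as a function of the earlier observations and of a random element $U$ independent of the errors. An *estimate* $T$ specifies, for each $n$, a design and a function $T_n$ of $U$ and the first $n$ observations. It is *open-ended* if the design is the same for all $n$, as in the Kiefer–Wolfowitz and Fabian procedures.

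Below, $O$ and $o$ are uniform over $F$, and "w.h.p." means outside an event of probability $O(n^{-k})$ for every $k$. On such exceptional events, undefined steps of a construction are carried out arbitrarily.

## 3. Auxiliary results

Suppose $\|\tilde f-f\|_\infty\le\tau\le1$, and put $\tau_i=(\tilde f-f)(X_i)$. For every design, the likelihood ratio of $\tilde f$ to $f$ is, under $P_f$, $\Lambda_n=\prod_{i\le n}q(\xi_i-\tau_i)/q(\xi_i)$. By Taylor's formula and (2.6),
$$\log\Lambda_n=M_n-\frac I2\sum_{i\le n}\tau_i^2+O(n\tau^3),\qquad P_f\{|M_n|>y\}\le2\exp\Big(-\frac{y^2}{C_0n\tau^2}\Big).\tag{3.1}$$
Here $M_n=\sum[\tau_i\psi(\xi_i)-\frac12\tau_i^2(\psi'(\xi_i)-I)]$ is a martingale, and $C_0$ depends only on $q$.

**Lemma 3.1.** *Let $f_\pm$ depend on $n$, with $|f_+-f_-|\le2z_n/\sqrt{nI}$ and $z_n\to z>0$. Put $V_n=I\sum_{i\le n}(f_+-f_-)(X_i)^2/(4z_n^2)$. For any designs, and any events $A_n$ determined by $U$ and the first $n$ observations,*
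$$\liminf\,[P_-(A_n)+P_+(A_n^c)]\ge2\Phi(-z).$$
*If the sum tends to $2\Phi(-z)$, then $V_n\to1$ in $P_-$-probability.*

**Proof.** The sum is at least $\mathbb E_-\min(1,\Lambda_n)$. We supply the information that the design did not collect. For $n<i\le2n$ put $\tau_i=2z_n\sqrt{(1-V_n)/(nI)}$, and let $\Lambda'$ be the product of $q(\xi_i-\tau_i)/q(\xi_i)$ over these $i$. Then $I\sum_{i\le2n}\tau_i^2=4z_n^2$. By (3.1) and the martingale central limit theorem, $\log(\Lambda_n\Lambda')$ tends in law to $N(-2z^2,4z^2)$. Hence $\mathbb E_-\min(1,\Lambda_n\Lambda')\to2\Phi(-z)$. Since $\Lambda'$ has conditional mean 1, Jensen's inequality gives the first assertion.

Given the data, $\log\Lambda'$ is asymptotically $N(-2z^2(1-V_n),4z^2(1-V_n))$, uniformly in $V_n$. So the conditional gap in Jensen's inequality is bounded away from 0 when $V_n\le1-\epsilon$ and $|\log\Lambda_n|\le1/\epsilon$. As $\log\Lambda_n$ is tight, the second assertion follows. □

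**Lemma 3.2.** *From $m$ observations at a point $x$ one can compute $\bar Y$ such that, outside an event of probability $O(\exp(-m^{1/5}/C))$,*
$$\bar Y=f(x)+\frac1{mI}\sum\psi(\xi_i)+\rho .$$
*Here $\rho$ is a function of these errors, $\mathbb E\rho=0$ and $|\rho|\le2m^{-3/4}$.*

**Proof.** Let $\tilde Y$ be the sample median and $Y^*=\tilde Y+(mI)^{-1}\sum\psi(Y_i-\tilde Y)$. Then $\rho^*=Y^*-f(x)-(mI)^{-1}\sum\psi(\xi_i)$ depends on the errors alone. By Hoeffding's inequality, $|\tilde Y-f(x)|$ and $|m^{-1}\sum\psi'(\xi_i)-I|$ are at most $m^{-2/5}$ outside an event of the stated probability. There Taylor's formula gives $\rho^*=O(m^{-4/5})$. Take $\bar Y=Y^*-\mathbb E[\rho^*;|\rho^*|\le m^{-3/4}]$. □

**Lemma 3.3.** *Let $x\in Q$, $v\ne0$, $t\in(0,1]$ and a function $\hat f$ be determined by past observations, with $\|\hat f-f\|_\infty\le n^{-\kappa}$ for a fixed $\kappa\in(0,\frac12)$. There are $\beta,\sigma\ge0$, depending only on $x,v,t$, with*
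$$\beta+\sigma t=\Omega(x,v,t),\qquad \beta+\sigma t'\ge\Omega(x,v,t')\quad(t'>0),\tag{3.2}$$
*and, for $n/\log n\le n'\le n$, an estimate based on $n'$ new observations of the form*
$$\hat D=\partial_vf(x)+e+\sigma(n'I)^{-1/2}Z .$$
*The term $e$ is determined by $f$ and the past, and $|e|\le\beta$. Given the past, $Z$ tends in law to $N(0,1)$ uniformly, and $|Z|\le\log n$ w.h.p.*

**Proof.** Write $\Omega=\Omega(x,v,t)$. In $\mathbb R\times C(Q)$, the convex set $\{(\partial_vg(x),g):g\in S_0\}$ misses the open convex set $(\Omega,\infty)\times\{\|g\|_\infty<t\}$. Separate them by a continuous linear functional. Its first coefficient is nonzero because $0\in S_0$. We obtain a signed measure $w$, of total variation $\sigma$, such that
$$\partial_vg(x)-\int g\,dw\le\Omega-\sigma t=:\beta\qquad(g\in S_0).\tag{3.3}$$
This gives (3.2). It also shows that $\partial_vf(x)-\int f\,dw$ stays within $\beta$ of a constant $w_0$ as $f$ ranges over $S$.

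Let $m=\lceil n^\kappa\rceil$ and $N=\lfloor n'/m\rfloor$. Draw $x_1,\dots,x_N$ independently from $|w|/\sigma$, and let $s_l$ be the sign of $w$ at $x_l$. Compute $\bar Y_l$ from $m$ observations at $x_l$, and put
$$\hat D=w_0+\int\hat f\,dw+\frac\sigma N\sum_{l\le N}s_l\big(\bar Y_l-\hat f(x_l)\big).$$
By Lemma 3.2, w.h.p. $(\hat D-w_0-\int f\,dw)/\sigma$ is the sum of two averages. The first is an average of $Nm$ terms $\pm\psi(\xi_i)/I$, with signs independent of these errors. The second is an average of $N$ independent centered terms of size $O(m^{-3/4})$, and is w.h.p. $o(n'^{-1/2})$ by Hoeffding's inequality. The central limit theorem and (2.6) complete the proof. □

When applying Lemma 3.3 we round $x$ and $v$ to the grid $n^{-1}\mathbb Z^d$. This makes the choice of $w$ measurable and does not affect the bounds below. Put $\Omega_n=\max_{|u|=1}\Omega(\chi(f),u,n^{-1/2})$.

**Lemma 3.4.** *With $o(n)$ observations one can compute $\hat f,\hat x,\hat v$ such that, for some $\kappa\in(0,\frac12)$, w.h.p.*
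$$\|\hat f-f\|_\infty\le n^{-\kappa},\qquad|\hat v-v(f)|\le n^{-\kappa},\qquad|\hat x-\chi|\le\Omega_n\log^2n .$$
*On this event, for each fixed $y>0$,*
$$\theta(f)=\langle a,\hat x\rangle+\partial_{\hat v}f(\hat x)+o(\Omega_n),\qquad \Omega(\hat x,\hat v,yn^{-1/2})=\Omega(\chi,v(f),yn^{-1/2})+o(\Omega_n).\tag{3.4}$$

**Proof.** Divide $Q$ into cubes of side $\ell\asymp n^{-1/(2d+14)}$. In each cube take $\lceil n^{1/2}\rceil$ observations at every point of a $3^d$ grid, and fit a quadratic to the medians by least squares. W.h.p. all medians have errors at most $n^{-1/5}=O(\ell^3)$. The resulting piecewise quadratic $\hat f$ then has error $O(\ell^{2+\alpha})$, and its Hessian has error $O(\ell^\alpha)$.

Let $x_0$ maximize $\hat f$ to within $\ell^3$. Condition 2.1 gives $|x_0-\chi|=O(\ell)$. Hence $\hat H=-D^2\hat f(x_0)=H(f)+O(\ell^\alpha)$. Put $\hat v=\hat H^{-1}a$. The first two bounds hold for any $\kappa<\alpha/(2d+14)$.

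Now iterate $x_{j+1}=x_j+\hat H^{-1}\hat\nabla_j$, where each coordinate of $\nabla f(x_j)$ is estimated by Lemma 3.3 with $t=n^{-1/2}$ and $n'=\lceil n/\log n\rceil$. By (3.2) and (2.2), w.h.p.
$$|\hat\nabla_j-\nabla f(x_j)|=O\big((\Omega_n+n^{-\alpha/6}|x_j-\chi|)\log^{3/2}n\big).$$
Also
$$\nabla f(x)=H(f)(\chi-x)+O(|x-\chi|^{1+\alpha}).\tag{3.5}$$
Since $\Omega_n=O(n^{-1/4})$, induction gives $|x_{j+1}-\chi|\le n^{-\kappa'}|x_j-\chi|+O(\Omega_n\log^{3/2}n)$ for some $\kappa'>0$. Since $\Omega_n\ge n^{-1/2}/C$, a bounded number of steps yields $\hat x$. Finally, (3.4) follows from (3.5) and Remark 2.3. □

## 4. The results

Fix $z>0$ and put
$$t_n=z/\sqrt{nI},\qquad\Delta_n(f)=\Omega(\chi(f),v(f),t_n),$$
$$R_n(T,c)=\sup_{f\in F}\ \max_{\pm}\ P_f\{\pm(T_n-\theta(f))>c\Delta_n(f)\}.$$

**Theorem 4.1.** *Assume Conditions 2.1, 2.4 and 2.6.*

(i) *There is an estimate $T$ with $\limsup R_n(T,c)\le\Phi(-cz)$ for every $c>1$.*

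(ii) *Every estimate has $\liminf R_n(T,c)\ge\Phi(-cz)$ for every $c\in(0,1)$. This remains true if $(\chi(f),H(f))$ is restricted to any neighborhood of an admissible pair.*

**Proof.** By Condition 2.4 and concavity, $\Delta_n(f)\asymp\Omega_n$.

(i) Use Lemma 3.4. Then apply Lemma 3.3 to $(\hat x,\hat v,t_n)$ with the remaining $n'\sim n$ observations, and put $T_n=\langle a,\hat x\rangle+\hat D$. By (3.4), w.h.p.
$$T_n-\theta(f)=e+(1+o(1))\,\sigma t_nZ/z+o(\Delta_n),\qquad|e|\le\beta,\qquad\beta+\sigma t_n\sim\Delta_n .\tag{4.1}$$
Let $1<c'<c$. If $Z\le c'z$, then (4.1) gives $T_n-\theta(f)\le(c'+o(1))\Delta_n$. The other tail is treated in the same way. Hence $\limsup R_n(T,c)\le\Phi(-c'z)$. Let $c'\uparrow c$.

(ii) Fix an admissible pair $(x_0,H_0)$ and $c'\in(c,1)$. Put $v=H_0^{-1}a$ and $\Delta=\Omega(x_0,v,t_n)$. Choose $g=(g_+-g_-)/2$ with $g_\pm\in S$, $\|g\|_\infty\le t_n$ and $\partial_vg(x_0)\sim\Delta$. If $S=-S$, take $g_\pm=\pm g$.

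Add a quadratic to $(g_++g_-)/2$ to obtain $f^\circ$ with gradient 0 and Hessian $-H_0$ at $x_0$. By convexity, $f_\pm=f^\circ\pm c'g$ belong to $S$. By (2.1) and the definition of $b_0$, their Hessians have eigenvalues at most $-2b$ throughout $Q$ for large $n$. Their gradients at $x_0$ are $\pm c'\nabla g(x_0)=O(\Delta)$. It follows that $f_\pm\in F$, that $H(f_\pm)\to H_0$, and that
$$\chi(f_\pm)=x_0\pm c'(H_0+o(1))^{-1}\nabla g(x_0).$$
Therefore
$$\theta(f_\pm)=\langle a,x_0\rangle\pm(c'+o(1))\Delta,\qquad\Delta_n(f_\pm)\sim\Delta.\tag{4.2}$$
With $A_n=\{T_n\ge\langle a,x_0\rangle\}$ we get $2R_n(T,c)\ge P_-(A_n)+P_+(A_n^c)$ for large $n$. Apply Lemma 3.1 with $z_n=c'z$, and let $c'\downarrow c$. □

By (3.4), $\Omega(\hat x,\hat v,t_n)/\Delta_n(f)\to1$ w.h.p. So the optimal interval can be computed without knowing $\chi(f)$ or $H(f)$. The next result includes the two-sided criterion used by Chen (1988).

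**Corollary 4.2.** *Let $S=S_p$ in Theorem 4.1. Then*
$$\Delta_n(f)\sim C_p|v(f)|K^{1/p}\Big(\frac{z^2}{nI}\Big)^r,\qquad\inf_TR_n(T,1)\to\Phi(-z).$$
*All limit points of $\inf_T\sup_FP_f\{|T_n-\theta(f)|>\Delta_n(f)\}$ lie between $\Phi(-z)$ and $\Phi(-z)+\Phi\big(-z\frac{p+1}{p-1}\big)$.*

**Proof.** The first relation is (2.4). For the lower bounds, apply Theorem 4.1(ii) with $z'>z$ in place of $z$ and $(z/z')^{2r}<c<1$, and let $z'\downarrow z$.

For the upper bounds, let $(\beta_0,\sigma_0)$ be a limit point of $(\beta,\sigma t_n)/\Delta_n$ in (4.1). By (3.2), (3.4) and (2.4), $\beta_0+\sigma_0y\ge y^{1-1/p}$ for all $y>0$, with equality at $y=1$. Hence $\beta_0=1/p$ and $\sigma_0=1-1/p$. Both bounds now follow from (4.1), on conditioning on the observations used in Lemma 3.4. □

**Remark 4.3.** Here are three cases with $d=1$.

(a) For $S_3$, the last stage may simply divide its observations equally between $\hat x\pm\ell$, where $\ell=(3t_n/K)^{1/3}$. The difference quotient has $\beta=K\ell^2/6$ and $\sigma=1/\ell$, so $\beta+\sigma t_n=C_3K^{1/3}t_n^{2/3}$. At $z=1.645$ the two-sided bounds are 0.0500 and 0.0505.

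(b) If $S$ consists of the quadratics, then $\Omega(x,1,t)=t/(1-|x|)$ on $Q_0$. For $x\ge0$, the upper bound comes from the chord joining the points $2x-1$ and 1. It is attained by the parabola with minimum $-t$ at $2x-1$ and value $t$ at 1. Theorem 4.1 then gives the parametric bound of locally optimal design.

(c) Let $S$ consist of the sums of a quadratic and a real function that extends analytically, with modulus at most $K$, to the ellipse with foci $\pm1$ and semiaxis sum $\varrho>1$. With $N=\log(1/t)/\log\varrho$,
$$\Omega(x,1,t)\sim tN/\sqrt{1-x^2}.$$
Indeed, truncating the Chebyshev series at degree $\lceil(1+\epsilon)N\rceil$ changes $g$ and $g'$ by $o(t)$, and Bernstein's inequality gives the upper bound. For the lower bound, take $\pm t$ times the Chebyshev polynomial of degree $\lfloor(1-\epsilon)N\rfloor$ at $(y-\delta)/(1+|\delta|)$, with $\delta=O(1/N)$ chosen to make $y=x$ a zero. Thus
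$$\Delta_n(f)\sim\frac{z\log n}{2|f''(\chi)|\log\varrho\,\sqrt{nI(1-\chi^2)}} .$$

Call $T$ *efficient* if $\limsup R_n(T,c)\le\Phi(-z)$ for every $c>1$.

**Theorem 4.4.** *Assume Conditions 2.1 and 2.6 with $S=S_p$, and let $T$ be efficient. Let $f^\circ(x)=-\frac12\langle x-x_0,H_0(x-x_0)\rangle$ with $(x_0,H_0)$ admissible, and let $u$ be the unit vector along $H_0^{-1}a$. There are numbers*
$$\ell_n\sim\frac\pi2\Big(\frac{t_n}{KJ_p}\Big)^{1/p}$$
*such that, under $f^\circ$ and for every $\epsilon>0$, all but $o_P(n)$ of the numbers $\langle u,X_i-x_0\rangle/\ell_n$, $i\le n$, are within $\epsilon$ of an odd integer. No open-ended estimate is efficient.*

**Proof.** There are $c_n\downarrow1$ with $\limsup R_n(T,c_n)\le\Phi(-z)$. Let $z_n\downarrow z$ be constant on each block $2^j<n\le2^{j+1}$, and put
$$Kh_n^p=z_n/\sqrt{nI},\qquad f_\pm(x)=f^\circ(x)\pm Kh_n^p\,\mathcal E(\langle u,x-x_0\rangle/h_n).$$
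As in the derivation of (4.2), $f_\pm\in F$ and
$$\pm(\theta(f_\pm)-\langle a,x_0\rangle)=(1+o(1))(z_n/z)^{2r}\Delta_n(f_\pm),$$
uniformly for $z_n\in[z,2z]$. This exceeds $c_n\Delta_n(f_\pm)$ if $z_n$ decreases slowly enough. Lemma 3.1 then shows that
$$V_n=\frac1n\sum_{i\le n}\mathcal E(\langle u,X_i-x_0\rangle/h_n)^2\to1$$
in $P_-$-probability. The same holds under $f^\circ$, because by (3.1) the log likelihood ratio of $f_-$ to $f^\circ$ is tight under $f^\circ$. This proves the first assertion, with $\ell_n=\pi h_n/(2J_p^{1/p})$.

Suppose now that the design does not depend on $n$, and let $m=2^j$. For $m<n\le2m$, $h_n$ is proportional to $n^{-1/(2p)}$. For each $i\le m$, the average of $\mathcal E(\langle u,X_i-x_0\rangle/h_n)^2$ over these $n$ is within $O(1/(mh_m))=o(1)$ of an integral $\int_1^2\mathcal E(ys^{1/(2p)})^2ds$. By (2.5), the average of $1-V_n$ over the block is bounded away from 0. This contradicts $\mathbb EV_n\to1$. □

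We now turn to open-ended estimates and a fixed $f$. Let $G$ be the class of $g\in C^{p-1}(\mathbb R)$ for which $g^{(p-1)}$ is 1-Lipschitz. By (2.3), $C_p=\sup\{g'(0):g\in G,\|g\|_\infty\le1\}$. An open-ended design must make each observation serve all later sample sizes. This leads to the definitions
$$\|g\|_*^2=\sup_x\int_0^1g(xs^{-1/(2p)})^2\,ds,\qquad C_p^*=\sup\{g'(0):g\in G,\ \|g\|_*\le1\}.$$

**Theorem 4.5.** *Assume Conditions 2.1 and 2.6 with $S=S_p$, and put*
$$\mathcal L(T,f)=\limsup_{n\to\infty}\Big(\frac{nI}{2\log\log n}\Big)^r\,\frac{|T_n-\theta(f)|}{|v(f)|K^{1/p}} .$$

(i) $C_p<C_p^*\le2^{-r}(1-r)^{r-1}C_p<1.041\,C_p$.

(ii) *If $c>C_p^*$, there is an open-ended estimate with $\mathcal L(T,f)\le c$ a.s. for every $f\in F$.*

(iii) *If $c<C_p^*$, there is a probability $\Pi$ on $F$ such that every open-ended estimate has $\mathcal L(T,f)\ge c$ a.s. for $\Pi$-almost every $f$. Under $\Pi$, $(\chi(f),H(f))$ can be confined to any neighborhood of an admissible pair.*

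**Proof of (i).** By (2.5), $\|\mathcal E\|_*<1$. So $y^p\mathcal E(\cdot/y)$ competes in the definition of $C_p^*$ for some $y>1$, which gives the first inequality.

If $g\in G$ and $\|g\|_*\le1$, put $\bar g(x)=\int_0^1s^{1/(2p)}g(xs^{-1/(2p)})\,ds$. Then $\bar g'(0)=g'(0)$ and $\|\bar g^{(p)}\|_\infty\le(1-r)^{-1}$. The Schwarz inequality gives $\|\bar g\|_\infty\le(2-2r)^{-1/2}$. Now (2.3) yields the second inequality. The factor $2^{-r}(1-r)^{r-1}$ decreases on $[\frac13,\frac12]$ from $(9/8)^{1/3}<1.041$. □

**Proof of (ii).** *Step 1. A difference formula.* Fix $c'\in(C_p^*,c)$. For an integer $N$ put
$$\lambda=1+1/N,\qquad\mu_j=\lambda^{-j}-\lambda^{-j-1}\quad(0\le j<N^2),\qquad\mathcal X=\{i/N:|i|\le N^2\}.$$
We claim that, for all large $N$,
$$g\in G,\quad\max_{x\in\mathcal X}\sum_j\mu_j\,g(\lambda^{j/(2p)}x)^2\le1\quad\Longrightarrow\quad g'(0)\le c'.\tag{4.3}$$
Otherwise take counterexamples $g_N$ along a sequence $N\to\infty$. The measures $\sum\mu_j\delta_{\lambda^{-j}}$ tend to the uniform law on $(0,1)$. Taking $x=1$, we find in each of $p$ fixed disjoint closed subintervals of $(1,2)$ a point at which $g_N=O(1)$. By interpolation, the Taylor coefficients of $g_N$ at 0 are bounded. So a subsequence converges, locally uniformly with its first $p-1$ derivatives, to some $g\in G$. This $g$ has $\|g\|_*\le1$ and $g'(0)\ge c'>C_p^*$, a contradiction.

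Apply to (4.3) the separation argument that gave (3.3), now in the finite-dimensional space of the values $g(\lambda^{j/(2p)}x)$. We obtain weights $w_{xj}$ such that
$$\Big|g'(0)-\sum_{x,j}w_{xj}\,g(\lambda^{j/(2p)}x)\Big|\le\beta\quad(g\in G),\qquad\beta+\sigma\le c'.\tag{4.4}$$
Here $\sigma=\sum_x\sigma_x$, with $\sigma_x^2=\sum_jw_{xj}^2/\mu_j$, is the dual norm. Discard the $x$ with $\sigma_x=0$. The formula is exact for polynomials of degree less than $p$, since $G$ contains all of them.

*Step 2. The design.* Fix a small $\epsilon>0$. Let $n_k=\lfloor\lambda^k\rfloor$ and $Kh_k^p=(2\log k/(I\lambda^k))^{1/2}$. For large $k$, stage $k$ consists of the observations $n_{k-1}<i\le n_k$. It begins with Lemma 3.4 for $n=n_k$, which gives $\hat x_k$, $\hat v_k$ and $\hat u_k=\hat v_k/|\hat v_k|$.

Of the remaining observations, a fraction $(1-\epsilon)\sigma_x/\sigma$ is taken at $\hat x_k+h_kx\hat u_k$, for each $x\in\mathcal X$. A fraction $\epsilon$ is divided equally among the auxiliary points $\hat x_k+h_ky$, $y\in\{0,\dots,p-1\}^d$. Each group is summarized by Lemma 3.2. Almost surely, the exceptional events of these two lemmas occur at only finitely many stages.

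*Step 3. The estimate.* Let $u=v(f)/|v(f)|$, and use the coordinates $(X-\hat x_k)/h_k$. Since $n_k^{-r}\log^2n_k=o(h_k)$, the point labeled $x$ in stage $k-j$ has coordinates $y_{xj}\to\lambda^{j/(2p)}xu$. Hence the functional
$$P\mapsto\partial_{\hat u_k}P(0)-\sum w_{xj}P(y_{xj})$$
tends to 0 on the polynomials of degree less than $p$ in $d$ variables. It is known to the experimenter, and can be written as $\sum w'_yP(y)$ over the auxiliary grid, with $w'_y\to0$. For $n_k\le n<n_{k+1}$ put
$$\hat D_k=h_k^{-1}\Big(\sum w_{xj}\bar Y_{xj}+\sum w'_y\bar Y_y\Big),\qquad T_n=\langle a,\hat x_k\rangle+|\hat v_k|\hat D_k .$$

The corrected formula is exact for the Taylor polynomial of $f$ at $\hat x_k$. The Taylor remainder, in the new coordinates and divided by $Kh_k^p$, is uniformly bounded and Lipschitz on bounded sets. Along the line through 0 in direction $u$ it agrees with a member of $G$ whose derivative at 0 vanishes. By (4.4), the systematic error of $\hat D_k$ as an estimate of $\partial_{\hat u_k}f(\hat x_k)$ is at most $(\beta+o(1))Kh_k^{p-1}$.

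The main random term in $h_k\hat D_k$ is a combination of the $\psi(\xi_i)$ with nonrandom coefficients $O(\lambda^{-k})$. Its variance is asymptotic to
$$\sum_{x,j}\frac{w_{xj}^2\,\sigma}{(1-\epsilon)\sigma_x\mu_j\lambda^kI}=\frac{\sigma^2}{(1-\epsilon)\lambda^kI}.$$
We have $\log\mathbb Ee^{\tau\psi(\xi)}=I\tau^2/2+O(|\tau|^3)$. By Chernoff's bound and the Borel–Cantelli lemma, this term is eventually at most $(1+\epsilon)(1-\epsilon)^{-1/2}\sigma Kh_k^p$ in absolute value. By the same bound, the auxiliary points contribute $o(h_k^p)$, as do the remainders $\rho$. With (3.4) we obtain
$$\mathcal L(T,f)\le\lambda^r(1+\epsilon)(1-\epsilon)^{-1/2}c'\quad\text{a.s.}$$
This is at most $c$ for large $N$ and small $\epsilon$. □

**Proof of (iii).** We may assume $c>0$. Fix $c'\in(c,C_p^*)$, and take $f^\circ$ and $u$ as in Theorem 4.4.

*Step 1. A perturbation that can be nested.* We construct smooth, compactly supported functions $g$ on $\mathbb R$ and $\Gamma$ on $\mathbb R^d$ such that
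$$\|g\|_*<1,\quad|\Gamma(x)|\le|g(\langle u,x\rangle)|,\quad\nabla\Gamma(0)=c'u,\quad\|D^p\Gamma\|\le1,\quad D^p\Gamma=0\text{ near }0.\tag{4.5}$$
Start with $g\in G$ satisfying $\|g\|_*\le1$ and $g'(0)>c'$. The integral of $g^2$ between $x$ and $2x$ is $O(|x|)$. Comparison with Taylor polynomials on unit intervals gives $g^{(j)}(x)=O(1+|x|^{1/2})$ for $j<p$.

Let $\varphi$ be smooth, with $0\le\varphi\le1$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Multiply $g$ by $\varphi(\cdot/R)$. This does not increase $\|g\|_*$ and adds only $O(R^{-1/2})$ to $\|g^{(p)}\|_\infty$. Next mollify. Then subtract $\varphi k_\delta$, where $k_\delta$ is the $p$-fold integral from 0 of $g^{(p)}\varphi(\cdot/\delta)$. This changes $g$ by $O(\delta)$. The new $p$th derivative is $g^{(p)}(1-\varphi(\cdot/\delta))+O(\delta)$, and it vanishes near 0.

Put $\Gamma(x)=g(\langle u,x\rangle)\varphi(|x|/R')$ with $R'$ large. These operations change $g'(0)$, and increase the norms in (4.5), by as little as we wish. Multiplying $g$ and $\Gamma$ by $c'/g'(0)$ gives (4.5).

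Choose an integer $W$ and $\gamma>0$ with $\|g\|_*^2(1+1/\log W)\le1-5\gamma$. Put $C_1=8\|g\|_\infty^2/I$, and fix $\zeta$ with $0<\zeta<\min\{\gamma,\gamma^2/(C_0C_1)\}$. An integer $A\ge9$, and after it an index $k_0$, will be taken large.

*Step 2. The distribution $\Pi$.* Let $N_k=(AW)^k$. For $k\ge k_0$, let $\varepsilon_k$ be fair signs and let $\log\nu_k$ be uniform on $[\log N_k,\log(WN_k)]$, all independent. Put $n_k=\lfloor\nu_k\rfloor$ and $Kh_k^p=(2\log k/(I\nu_k))^{1/2}$. Then $h_{k+1}^p\le(2/A)^{1/2}h_k^p$. Starting from $f_{k_0-1}=f^\circ$, define
$$f_k(x)=f_{k-1}(x)+\varepsilon_kKh_k^p\,\Gamma\big((x-\chi_{k-1})/h_k\big),\qquad f=\lim f_k,$$
where $\chi_{k-1}$ is the maximum point of $f_{k-1}$.

The series converges in $C^{p-1}$. For large $k_0$, all the Hessians are as close as we wish to $-H_0$, so the maximum points are well defined. Since
$$\nabla f(\chi_{k-1})=\varepsilon_kc'Kh_k^{p-1}u+O(h_{k+1}^{p-1}),$$
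we have $|\chi(f)-\chi_{k-1}|=O(h_k^{p-1})$ and, for large $A$ and $k_0$,
$$\varepsilon_k\big(\theta(f)-\langle a,\chi_{k-1}\rangle\big)\ge c\,|v(f)|Kh_k^{p-1}.\tag{4.6}$$

By (4.5), the $p$th derivative of the $k$th term is supported in a shell $h_k/C\le|x-\chi(f)|\le Ch_k$, where $C$ depends only on $\Gamma$. These shells are disjoint for large $A$. Hence $D^{p-1}f$ is $K$-Lipschitz. If $p\ge4$, also $\|D^3f\|=O(h_{k_0}^{p-3})\le L$. Thus $f\in F$. Let $\Pi$ be its law.

Fix an open-ended estimate, and let $P$ be the joint law of the parameters and the experiment. Put
$$E_k=\{\varepsilon_k(T_{n_k}-\langle a,\chi_{k-1}\rangle)\le0\}.$$
Since $\log\log n_k\sim\log k$, by (4.6) and Fubini's theorem it suffices to show that $E_k$ occurs infinitely often, $P$-a.s.

Let $\mathcal G_k$ be generated by $U$, the pairs $(\varepsilon_j,\nu_j)$ with $j\le k$, and the first $WN_k$ observations. Then $E_k\in\mathcal G_k$.

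*Step 3. One scale.* We prove that, for each $\eta>0$ and all large $k$,
$$E'\in\mathcal G_{k-1},\quad P(E')\ge\eta\quad\Longrightarrow\quad P(E'\cap E_k)>1/k.\tag{4.7}$$
Let $P^0$ give the parameters the same law as $P$, but generate the responses from $f_{k-1}$. Let $\Lambda_n$ be the likelihood ratio of $f$ to $f_{k-1}$. With $x_i=\langle u,X_i-\chi_{k-1}\rangle$, the shifts $\tau_i=(f-f_{k-1})(X_i)$ satisfy
$$|\tau_i|\le Kh_k^p\big(|g(x_i/h_k)|+3A^{-1/2}\|g\|_\infty\big),\qquad\nu_k\tau_i^2\le C_1\log k.\tag{4.8}$$

The event $E'$ involves only $m=WN_{k-1}\le\nu_k/A$ observations. Take $A>IC_1/\zeta$. By (3.1), with the two functions interchanged, $P\{\Lambda_m\le k^\zeta\}\to1$. Therefore $P^0(E')\ge\frac12\eta k^{-\zeta}$ for large $k$.

Under $P^0$, the pair $(\varepsilon_k,\nu_k)$ is independent of $U$, the earlier parameters and the entire sequence of observations. Condition on all of these, and put $V=\nu_k^{-1}\sum_{i\le n_k}g(x_i/h_k)^2$. Write $h_k=h\nu_k^{-1/(2p)}$ with $h$ nonrandom. The conditional mean of $V$ is
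$$\frac1{\log W}\int_{N_k}^{WN_k}\sum_{i\le\nu}g\big(x_i\nu^{1/(2p)}/h\big)^2\,\frac{d\nu}{\nu^2}\le\frac{\|g\|_*^2}{\log W}\sum_{i\le WN_k}\frac1{\max(i,N_k)}\le1-5\gamma,$$
where we substituted $\nu=\max(i,N_k)/s$ in the $i$th term. So $V\le1-4\gamma$ with conditional probability at least $\gamma$. Given also $\nu_k$, the event $E_k$ has probability at least $\frac12$. Hence
$$P^0(E'\cap E_k\cap\{V\le1-4\gamma\})\ge\tfrac14\eta\gamma k^{-\zeta}.$$

On this event, (4.8) gives, for large $A$,
$$\frac I2\sum_{i\le n_k}\tau_i^2\le\big(\sqrt V+3A^{-1/2}\|g\|_\infty\big)^2\log k\le(1-3\gamma)\log k .$$
By (3.1), applied conditionally on the parameters,
$$P^0\{M_{n_k}<-\gamma\log k\}\le2k^{-\gamma^2/(C_0C_1)}=o(k^{-\zeta}).$$
Thus $\Lambda_{n_k}\ge\frac12k^{-1+2\gamma}$ on a part of $E'\cap E_k$ of $P^0$-probability at least $\frac18\eta\gamma k^{-\zeta}$. This part is determined by the parameters, $U$ and the first $n_k$ observations. Its $P$-probability is therefore at least $\frac1{16}\eta\gamma k^{-1+\gamma}$, which proves (4.7).

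*Step 4. Infinitely many scales.* Let $E_k'=\{P(E_k\mid\mathcal G_{k-1})<1/k\}$. Then $P(E'_k\cap E_k)\le1/k$, so (4.7) gives $P(E'_k)\to0$. By Fatou's lemma,
$$\liminf_{m\to\infty}\frac1{\log m}\sum_{k\le m}\frac{1_{E'_k}}k=0\quad\text{a.s.}$$
Hence $\sum_kP(E_k\mid\mathcal G_{k-1})=\infty$ a.s. By Lévy's conditional Borel–Cantelli lemma, $E_k$ occurs infinitely often a.s. □

**Remark 4.6.** If the estimates of Theorem 4.5(ii) for the $d$ coordinates are run in rotation, the whole vector $\chi(f)$ is found at the almost sure rate $(n^{-1}\log\log n)^r$. By (iii) this order is optimal. We have not determined the exact constant for the whole vector when $d>1$, the exact minimax mean squared error, or a closed form for $C_p^*$. The case $p=2$ is not covered, because Lemma 3.4 requires a consistent estimate of the Hessian.
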